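# Transformers with Feature Attention Are Universally Robust In-Context Learners Against Exponentially Many Non-Robust Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained model is *universally robust* if clean demonstrations suffice to make it robust on new tasks. Kumano, Kera and Yamasaki proved this property for adversarially pretrained single-layer linear transformers under $\ell_\infty$ attacks. Their guarantee requires the ratio of non-robust to robust features to be at most about $(\alpha/\beta)^2$, where $\alpha$ and $\beta$ are the two feature scales. In this study, we replace this quadratic bound by an exponential one. We first show that the quadratic bound is a barrier: no token-attention transformer of fixed depth, head count and feed-forward size passes it, whatever its weights. We then add a softmax over features to the single-layer model and solve the pretraining problem exactly, on the same tasks and with the same loss. With $N$ demonstrations, the learned model tolerates a ratio of $N^2(\alpha/\beta)^4$ under the original moment assumption, and $\exp(\Omega(N\alpha^2/\beta^2))$ for sub-Gaussian features. For Gaussian features, the exponent is optimal among all learners, including its constant. Standard pretraining yields the same model, so no adversarial examples are needed.

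## 1 Introduction

Adversarial training (Goodfellow et al., 2015; Madry et al., 2018) is expensive and is usually repeated for every task. Kumano, Kera and Yamasaki (2026), hereafter KKY, asked whether one round of adversarial pretraining can serve many tasks through in-context learning. They studied test tasks with $d_{\rm rob}$ robust features of scale $\alpha$ and $d_{\rm vul}$ non-robust features of scale $\beta\ll\alpha$, under $\ell_\infty$ attacks of size about $\beta$. Their main result (Theorem 3.6) gives a single-layer linear transformer a positive expected robust margin when

$$d_{\rm vul}\lesssim(\alpha/\beta)^2\,d_{\rm rob}.\tag{1}$$

Additional demonstrations do not relax (1). Their pretraining solution also collapses to zero in high dimension once the attack is slightly stronger than the non-robust features. This leads to the following question: *How many non-robust features can a pretrained in-context learner tolerate?*

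In this study, we answer it both for the usual architecture and for arbitrary learners. Attention over tokens sees the query through only a few linear measurements, and this enforces (1). Attention over features can discard weak features one by one, and it reaches the statistical limit.

Our contributions are as follows:

- **A barrier.** The exponent 2 in (1) cannot be improved by token-attention transformers of fixed size, with any weights, embedding dimension or attention nonlinearity (Theorem 3.3).
- **Exact pretraining.** For one layer of feature attention, we find the unique global minimizer for every perturbation budget and every finite context length. Projected gradient descent reaches it in finitely many steps (Theorem 3.4).
- **Stronger universal robustness.** The learned model passes (1) without the covariance and independence conditions of KKY. We bound its robust zero-one error as well as its margin (Theorem 3.5).
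- **Optimality.** For Gaussian features, we determine the exponential rate at which robust learning becomes impossible, and the learned model attains it (Theorem 3.6 and Corollary 3.7).

The table shows the tolerated ratios for budget $\epsilon=2\beta\ll\alpha$, with constants omitted.

| Learner | Tolerated $d_{\rm vul}/d_{\rm rob}$ |
|---|---|
| Linear attention, standard pretraining (KKY) | at most $\alpha/\beta$ |
| Linear attention, adversarial pretraining (KKY) | $(\alpha/\beta)^2$ |
| Any token-attention transformer of size $R$ (this study) | at most $R^4(\alpha/\beta)^2$ |
| Feature attention, moment assumption of KKY (this study) | $N^2(\alpha/\beta)^4$ |
| Feature attention, sub-Gaussian features (this study) | $\exp(\Omega(N\alpha^2/\beta^2))$ |
| Any learner, Gaussian features (this study) | at most $\exp(O(N\alpha^2/\beta^2))$ |

## 2 Related Work

**Robust In-Context Learning.** The closest work is KKY, whose training tasks and loss we keep. Kumano (2026) later showed that deep linear transformers asymptotically attain the robust Bayes error under $\ell_2$ attacks, on tasks that are rotations of one Gaussian mixture. The constants in that result depend on the dimension, and it does not address (1). We treat $\ell_\infty$ attacks and non-Gaussian tasks, and we track the dimension explicitly. Neither result implies the other. Theorem 3.3 applies to the architectures of both papers.

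**Robust and Non-Robust Features.** The distinction is due to Tsipras et al. (2019) and Ilyas et al. (2019). The former also observed that a classifier restricted to well-correlated features can be robust without adversarial training. Screening features by their correlation with the label is classical (Fan and Fan, 2008). So is the link between $\ell_\infty$ attacks and the $\ell_1$ norm of the weights (Goodfellow et al., 2015), and Zhang et al. (2021) obtain robustness by margin training of Lipschitz networks. Dan et al. (2020) give optimal rates for robust Gaussian classification. Our contribution is not the screening rule itself. We prove that pretraining produces it exactly and that small token-attention models cannot match it.

**Attention over Features.** Our layer is a masked form of the cross-covariance attention of El-Nouby et al. (2021), with norm constraints in place of their query and key normalization. The temperature and the division of features among heads also come from that work. Tabular in-context learners use attention over features as well (Hollmann et al., 2025).

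**Lower Bounds.** Known lower bounds for attention concern other problems, such as matching tasks and Boolean functions (Sanford et al., 2023; Rajaraman et al., 2026). A quadratic threshold like (1) appears in the communication complexity of estimating $\ell_\infty$ distances (Bar-Yossef et al., 2004). Our proof allows exact real arithmetic and adapts the maximal-determinant construction of Auerbach bases. Theorem 3.6 uses the truncated second-moment method of sparse detection (Ingster, 1997).

## 3 Theoretical Results

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\Phi$ for the standard normal distribution function. The symbols $\lesssim$ and $\gtrsim$ appear only in informal statements.

### 3.1 Problem Setup

**Overview.** A prompt contains $N$ i.i.d. clean demonstrations $(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$ and a perturbed query $x+\Delta$. The pair $(x,y)$ is a fresh sample from the same task. We pretrain on $d$ tasks and evaluate on a different one without changing the parameters.

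**Transformer.** Let

$$G:=\frac1N\sum_{n=1}^N\begin{bmatrix}x_n\\y_n\end{bmatrix}\begin{bmatrix}x_n\\y_n\end{bmatrix}^{\top}.$$

The model of KKY predicts $(A^\top Gb)^\top(x+\Delta)$. Here $b\in\mathbb R^{d+1}$ is the last row of their matrix $P$, and $A=[a_1\cdots a_d]\in\mathbb R^{(d+1)\times d}$ consists of the first $d$ columns of their matrix $Q$. We apply a softmax with inverse temperature $\theta>0$ to this weight vector:

$$f(x+\Delta):=w^\top(x+\Delta),\qquad w:=\operatorname{softmax}(\theta A^\top Gb).\tag{2}$$

This is softmax attention in which the rows of the prompt, rather than its columns, act as tokens. We call it *feature attention*.

We also allow $H$ heads, with $1\le H\le d/2$. The features are split into $H$ blocks whose sizes differ by at most one. Each head applies (2) to its block and the labels with its own parameters, and the outputs are averaged. The partition is drawn once, uniformly and independently of all data, and the adversary knows it. For every $H$, the prediction is $w^\top(x+\Delta)$ for a probability vector $w$ that does not depend on the query.

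**Training Data Distribution.** We use the tasks of KKY.

> **Assumption 3.1 (Training tasks).** In task $c\in[d]$, the label $y$ is uniform and $yx_c=1$. The variables $yx_i$ for $i\ne c$ are independent of each other and of $y$, and are uniform on $[0,\lambda]$. We take $0<\lambda\le1/2$.

**Test Data Distribution.** Let $\mu:=\mathbb E[yx]$ and $\hat\mu:=\frac1N\sum_ny_nx_n$.

> **Assumption 3.2 (Test task).** The label is uniform. There are a nonempty set $S\subseteq[d]$ of size $d_{\rm rob}$ and numbers $\alpha>\beta\ge0$ and $s>0$ such that $\mu_i\ge\alpha$ for $i\in S$, $0\le\mu_i\le\beta$ for $i\notin S$, and $\operatorname{Var}(yx_i)\le s^2$ for all $i$.

The features may depend on each other arbitrarily. After constants are absorbed into $\alpha$ and $\beta$, this covers every test distribution of KKY whose robust means exceed its non-robust means. Their irrelevant features are those with $\mu_i=0$.

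**Adversarial Attack.** The adversary chooses $\|\Delta\|_\infty\le\epsilon$. We measure the expected robust margin, which is the criterion of KKY, and the robust error:

$$\mathsf{Mar}:=\mathbb E\Big[\inf_{\|\Delta\|_\infty\le\epsilon}yf(x+\Delta)\Big],\qquad\mathsf{Err}:=\mathbb P\big(yf(x+\Delta)\le0\text{ for some }\|\Delta\|_\infty\le\epsilon\big).$$

Both average over the demonstrations, the query and the partition.

**Pretraining With In-Context Loss.** For a fixed partition, we solve

$$\min\ \mathbb E_{c\sim U([d])}\,\mathbb E_{\text{task }c}\Big[\max_{\|\Delta\|_\infty\le\epsilon}-yf(x+\Delta)\Big].\tag{3}$$

In every head, $b$ and each $a_k$ range over $\mathcal K:=\{u:u\ge0,\ \|u\|_1\le1\}$. KKY instead constrain each entry to $[0,1]$. In our model, $\theta$ carries the overall scale.

### 3.2 Token Attention and the Quadratic Barrier

We first explain why the architecture has to change. A *token-attention transformer* embeds the tokens $(x_n,y_n)$ and $(x+\Delta,0)$ by a linear map $E$ into $\mathbb R^D$. It then applies a sequence of sublayers to every token $h$, each of one of two types.

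- **Attention with $K$ heads:** $h\mapsto h+\sum_{j\le K}P_jC\,\psi_j(C^\top Q_jh)$. The columns of $C\in\mathbb R^{D\times N}$ are the current demonstration tokens, and $\psi_j:\mathbb R^N\to\mathbb R^N$ is arbitrary. This includes linear and softmax attention.
- **Feed-forward with $F$ units:** $h\mapsto h+U\phi(\tilde U^\top h)$, where $U,\tilde U\in\mathbb R^{D\times F}$ and $\phi:\mathbb R^F\to\mathbb R^F$ is arbitrary.

The output is a linear function of the final query token. We define the *size* $R$ by starting from 1, multiplying by $K+1$ at each attention sublayer, and adding $F$ at each feed-forward sublayer. The model of KKY has $R=2$, and the $L$-layer model of Kumano (2026) has $R=2^L$.

We call the model *symmetric* if $E=I_{d+1}$, it has only attention sublayers, it outputs the label coordinate, and all its matrices commute with permutations of the features. The matrices learned in KKY are of this kind.

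> **Theorem 3.3 (Quadratic barrier).** Let $0<\beta<\epsilon<\alpha$. Consider any token-attention transformer of size $R$, and suppose that
> $$\lfloor d/d_{\rm rob}\rfloor\ge420\,R^4\,\frac{\alpha^2}{\beta(\epsilon-\beta)}.$$
> Then there is a noiseless task $x=y\mu$ on which $\mathsf{Mar}\le0$ and $\mathsf{Err}\ge1/2$ for every $N$. The vector $\mu$ has $d_{\rm rob}$ coordinates in $[\alpha,\alpha+\beta]$ and all others in $[\beta/2,\beta]$. For a symmetric model, $R$ can be replaced by 2, whatever the depth and the number of heads.

The proof is in Appendix A. The hard task satisfies all the test assumptions of KKY. Taking $\epsilon=2\beta$ shows that (1) is sharp up to the factor $R^4$. The obstruction lies in what the model can represent, so no pretraining method removes it.

### 3.3 Adversarial Pretraining

**Optimization Challenges.** Problem (3) is non-convex, and its softmax acts on random statistics of a finite context. The bilinearity used by KKY is therefore unavailable. We relax (3) to a convex problem over attention weights and construct an exact Lagrange multiplier for the relaxation.

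**Global Solution.**

> **Theorem 3.4 (Parameters learned by pretraining).** Under Assumption 3.1, let $N\ge1$, $\theta>0$ and $\epsilon\ge0$ be arbitrary.
>
> (a) Problem (3) has a unique global minimizer. In every head,
> $$b=\begin{bmatrix}0\\1\end{bmatrix},\qquad A=\begin{bmatrix}I\\0^\top\end{bmatrix}.$$
> Thus each head weights its block by the softmax of $\theta\hat\mu$ restricted to that block.
>
> (b) Initialize $b$ and every $a_k$ at the uniform probability vector. Projected gradient descent on (3), with any constant step size, reaches this minimizer in finitely many steps.

The proof is in Appendix B.

*Adversarial examples are unnecessary.* Since $\|w\|_1=1$, the attack adds the constant $\epsilon$ to the loss. Standard and adversarial pretraining therefore coincide.

*There is no collapse.* For $H=1$, the model puts weight at least $1-de^{-\theta/2}$ on the robust feature of each training task. For large $\theta$, it is robust on these tasks at any given $\epsilon<1$, in any dimension.

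### 3.4 Universal Robustness

We now state the main result. Let $\pi_1:=0$, and let $\pi_H:=e^{-d_{\rm rob}/(2H)}$ for $H\ge2$.

> **Theorem 3.5 (Universal robustness).** Consider the model learned in Theorem 3.4, with any test context length $N$ and test budget $\epsilon$. Under Assumption 3.2, fix $0<\eta<1/2$ and set
> $$\delta:=\pi_H+\frac{s^2}{N\eta^2(\alpha-\beta)^2}+\frac dH e^{-\eta\theta(\alpha-\beta)}+\frac1H\sum_{i\notin S}\mathbb P\big(\hat\mu_i-\mu_i>(1-2\eta)(\alpha-\beta)\big).\tag{4}$$
>
> (a) $\mathsf{Mar}\ge(1-\delta)\alpha-\epsilon$.
>
> (b) For every $\ell>0$ with $\Gamma:=(1-\ell)\alpha-\epsilon>0$,
> $$\mathsf{Err}\le\frac\delta\ell+\frac{V}{V+\Gamma^2}.$$
> Here $V=s^2$ in general, and $V=s^2/H$ if $\operatorname{Cov}(yx)\preceq s^2I$. If $yx$ is Gaussian, the last term can be replaced by $\Phi(-\Gamma/\sqrt V)$.
>
> (c) For $H=1$ and any task with a finite mean, without Assumption 3.2,
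> $$\mathsf{Mar}\ge\max_i\mu_i-\epsilon-\frac{\log d}\theta-\mathbb E\max_i(\hat\mu_i-\mu_i).$$

The proof is in Appendix C. Only the last term of (4) involves the tails of the non-robust features. If their fourth central moments are $m_i$, this term is at most

$$\frac{3\sum_{i\notin S}m_i}{HN^2(1-2\eta)^4(\alpha-\beta)^4}.\tag{5}$$

If instead $\mathbb Ee^{t(yx_i-\mu_i)}\le e^{t^2\sigma^2/2}$ for all $t$ and all $i\notin S$, it is at most

$$\frac{d-d_{\rm rob}}H\exp\Big(-\frac{(1-2\eta)^2N(\alpha-\beta)^2}{2\sigma^2}\Big).\tag{6}$$

The assumptions of KKY give $m_i\lesssim\beta^4$ and $s\lesssim\alpha$ when there are no irrelevant features. This yields the following comparison with (1).

> **(Informal restatement of Theorem 3.5)** Assume $\beta,\epsilon\le\alpha/2$ and no irrelevant features. Let $N$ exceed a constant, let $\theta\gtrsim(\log d)/\alpha$, and let $H$ be a small constant fraction of $d_{\rm rob}$ (at least one). Then $\mathsf{Mar}\ge\alpha/4$ in each of the following cases:
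>
> - the moment assumption of KKY holds and $d_{\rm vul}\lesssim N^2(\alpha/\beta)^4d_{\rm rob}$;
> - the non-robust features are sub-Gaussian at scale $\beta$ and $d_{\rm vul}\lesssim e^{cN\alpha^2/\beta^2}d_{\rm rob}$, for a constant $c>0$.
>
> With one head, the same holds without the factor $d_{\rm rob}$.

*One head already passes the barrier.* On the hard task of Theorem 3.3 we have $\hat\mu=\mu$. Part (c) gives a margin of at least $\alpha-\epsilon-(\log d)/\theta$ from a single demonstration.

*Features need not be separated into two scales.* As $N,\theta\to\infty$, the bound in (c) tends to $\max_i\mu_i-\epsilon$. Running the $2d$-dimensional model on $(x,-x)$ turns this into $\|\mu\|_\infty-\epsilon$, so the features need not be aligned with the label either. This threshold is the best possible: if $\epsilon\ge\|\mu\|_\infty$, the adversary can erase the input of the task $x=y\mu$.

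*The error bound is nearly optimal.* As $\delta\to0$, the bound in (b) tends to $s^2/(s^2+(\alpha-\epsilon)^2)$. For $\beta\le\epsilon<\alpha$, some task in Assumption 3.2 forces half of this error on every classifier (Appendix D). If $\operatorname{Cov}(yx)\preceq s^2I$, the error tends to zero as $\delta\to0$ and $H\to\infty$.

### 3.5 Demonstration Complexity

KKY identified the need for many demonstrations as an open challenge. We determine the requirement exactly for Gaussian features. Let $\mathcal G$ be the class of tasks satisfying Assumption 3.2 with $s=\sigma$ in which $yx$ is Gaussian, possibly degenerate. A *learner* is any possibly randomized function of the prompt.

> **Theorem 3.6 (Limit for all learners).** Let $\epsilon\ge\beta$ and $t>0$. If
> $$\sqrt{2\log\lfloor d/d_{\rm rob}\rfloor}\ge\frac{\alpha-\beta}\sigma\sqrt{N+1}+t,$$
> then every learner has $\mathsf{Err}\ge\frac12-2e^{-t^2/4}$ on some task in $\mathcal G$.

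For $\sigma=\beta$, the hard tasks also satisfy the test assumptions of KKY.

> **Corollary 3.7 (Sharp threshold).** Fix $\sigma>0$ and $0\le\beta\le\epsilon<\alpha$. Let $N\to\infty$ with $N^{-1}\log(d/d_{\rm rob})\to\varrho$, and set $\varrho^*:=(\alpha-\beta)^2/(2\sigma^2)$.
>
> (a) If $\varrho<\varrho^*$, the minimax robust error over $\mathcal G$ tends to $\Phi(-(\alpha-\epsilon)/\sigma)$. The pretrained model with $\theta=N^2$ and $H=\max\{1,\lfloor d_{\rm rob}/N\rfloor\}$ attains this limit.
>
> (b) If $\varrho>\varrho^*$, every learner has worst-case robust error at least $1/2-o(1)$.

The proofs are in Appendix D. Thus the critical number of demonstrations is asymptotically $2\sigma^2\log(d/d_{\rm rob})/(\alpha-\beta)^2$, and one pretrained layer needs no more.

## 4 Conclusion and Limitations

The quadratic condition (1) comes from attention over tokens and is not inherent in robust in-context learning. With a softmax over features, pretraining on the same tasks yields a model that tolerates exponentially many non-robust features. For Gaussian features, no learner has a better exponent.

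Our positive results concern a modified architecture, with a smaller constraint set and $\lambda\le1/2$, trained on the population loss. Using several heads requires a lower bound on $d_{\rm rob}$, although one head requires no such knowledge. The model ranks features by their means and ignores covariances, so its optimality is minimax rather than task by task.

The size $R$ in Theorem 3.3 grows exponentially with depth. The theorem therefore does not exclude non-symmetric models of logarithmic depth, or feed-forward layers whose width grows polynomially with $d$. It also does not cover layer normalization or positional encodings. This study is theoretical and contains no experiments.

## A Proof of Theorem 3.3 (Quadratic Barrier)

**Overview.** Lemma A.1 shows that the model sees the query through $R$ linear measurements, each affine in $\mu$. Lemma A.2 finds a task and a perturbation for which all these measurements vanish.

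> **Lemma A.1.** For a token-attention transformer of size $R$, there are affine maps $W_1,\dots,W_R:\mathbb R^d\to\mathbb R^d$ with the following property. For every $\mu$ and every context with $x_n=y_n\mu$, we have $f(z)=f(0)$ whenever $z$ is orthogonal to all $W_j(\mu)$. For a symmetric model, two maps suffice.

*Proof.* Let $E_0$ be the first $d$ columns of $E$, and let $h(z)$ be the current query token on input $z$. We show by induction that, after an initial sequence of sublayers of size $R'$, the following hold:

1. The demonstration tokens lie in the span of $T_1(\mu),\dots,T_{R'}(\mu)$, for affine maps $T_i$ determined by the weights.
2. There are $R'-1$ affine maps $W_j$, also determined by the weights, such that $h(z)-h(0)=E_0z$ whenever $z$ is orthogonal to all $W_j(\mu)$.

Initially, take $T_1(\mu)=E(\mu,1)$.

At an attention sublayer, append the maps $P_jT_i$ to the first list and the maps $E_0^\top Q_j^\top T_i$ to the second. Each list gains $KR'$ maps, and property 1 is preserved. Orthogonality to the new maps gives $C^\top Q_j(h(z)-h(0))=0$. Hence $h(z)$ and $h(0)$ receive the same update, which preserves property 2.

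At a feed-forward sublayer, append the columns of $U$ and of $E_0^\top\tilde U$, respectively, as constant maps. The same reasoning applies.

Finally, if the output is $o^\top h$, append the constant map $E_0^\top o$ to the second list. This gives $R$ maps.

In a symmetric model, every weight matrix has the form $\begin{bmatrix}c_1I+c_2\mathbf 1\mathbf 1^\top&c_3\mathbf 1\\c_4\mathbf 1^\top&c_5\end{bmatrix}$. Such matrices and their transposes preserve the span of $(\mu,0)$, $(\mathbf 1,0)$ and $e_{d+1}$. Thus every $W_j(\mu)$ lies in the span of $\mu$ and $\mathbf 1$. ∎

> **Lemma A.2.** Let $M:\mathbb R^m\to\mathbb R^{m\times R}$ be affine, let $\kappa\ge1$, and suppose that $\tau:=105\kappa R^4/m\le1$. Then there are $c\in[m]$ and $u,z\in\mathbb R^m$ such that
> $$\|u-\kappa e_c\|_\infty\le1,\qquad\|z-e_c\|_\infty\le\tau,\qquad M(u)^\top z=0.$$

*Proof.* The case $M\equiv0$ is trivial. Otherwise, let $r\le R$ be the maximal rank of $M(u)$, and keep $r$ columns that are independent at some point. Wherever these columns are independent, they span all the others. They will be independent at the point $u$ that we construct, so we may assume that $M$ has $r$ columns $M_1,\dots,M_r$.

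**Choice of a base point.** Let $(u_0,Y)$ maximize

$$(1-\|u\|_\infty)^r\,\big|\det(Y^\top M(u))\big|\qquad\text{over }u\in[-1,1]^m,\ Y\in[-1,1]^{m\times r}.$$

The maximum is positive, because the nonzero polynomial $\det(M^\top M)$ cannot vanish on an open cube. Multiplying $M$ on the right by a fixed invertible matrix changes neither its column space nor the maximizers. We may therefore assume $Y^\top M(u_0)=I$. With $\rho:=1-\|u_0\|_\infty$, maximality gives

$$\big|\det(Y'^\top M(u))\big|\le\Big(\frac\rho{1-\|u\|_\infty}\Big)^r\qquad\text{for }\|u\|_\infty<1,\ Y'\in[-1,1]^{m\times r}.\tag{A1}$$

The polynomial $p(t):=\det(Y^\top M(tu_0))$ has degree at most $r$. It satisfies $p(1)=1$, and $|p|\le(2\rho)^r$ on $[-1/2,1/2]$ by (A1). By the extremal property of Chebyshev polynomials, a polynomial of degree at most $r$ bounded by 1 on $[-1,1]$ is bounded by $(2+\sqrt3)^r\le4^r$ at 2. Hence $1\le(8\rho)^r$, that is, $\rho\ge1/8$.

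**A subspace on which $M$ varies slowly.** Write $M_j(u_0+v)=M_j(u_0)+B_jv$, and let

$$\mathcal V:=\{v:Y^\top B_jv=0\text{ for all }j\}.$$

This subspace has codimension $q\le r^2$, and $Y^\top M(u_0+v)=I$ for all $v\in\mathcal V$.

For $v\in\mathcal V$, let $Y'$ be $Y$ with its $j$-th column replaced by the sign vector of $M_j(u_0+v)$. The matrix $Y'^\top M(u_0+v)$ differs from $I$ only in row $j$, so its determinant is $\|M_j(u_0+v)\|_1$. By (A1), this norm is at most 1 for $v=0$, and at most $(1+1/r)^r<3$ for $\|v\|_\infty\le\rho/(r+1)$. Applying the latter bound to $v$ and $-v$ and rescaling, we obtain

$$\|M_j(u_0)\|_1\le1,\qquad\|B_jv\|_1\le48r\|v\|_\infty\quad(v\in\mathcal V).\tag{A2}$$

**A projection onto this subspace.** Let the columns of $O\in\mathbb R^{m\times q}$ be a basis of $\mathcal V^\perp$. Choose $X\in[-1,1]^{m\times q}$ to maximize $|\det(X^\top O)|$, and change the basis so that $X^\top O=I$. Replacing one column of $X$ as above shows that each column of $O$ has $\ell_1$ norm at most 1.

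Set $\Pi:=I-XO^\top$, or $\Pi:=I$ if $q=0$. Then $O^\top\Pi=0$, so $\Pi$ maps into $\mathcal V$. Since $\|(I-\Pi)v\|_\infty\le\|O^\top v\|_1$, we have

$$\|\Pi v\|_\infty\le2r^2\|v\|_\infty,\qquad\sum_{c=1}^m\|(I-\Pi)e_c\|_\infty\le r^2.\tag{A3}$$

For a uniform sign vector $\zeta$, we have $(B_j\Pi)_{cc}=\mathbb E[\zeta_c(B_j\Pi\zeta)_c]$. By (A2) and (A3),

$$\sum_{c=1}^m|(B_j\Pi)_{cc}|\le\mathbb E\|B_j\Pi\zeta\|_1\le96r^3.$$

**Choice of the coordinate.** Consider the quantity

$$\sum_{j=1}^r\big(|M_j(u_0)_c|+\kappa|(B_j\Pi)_{cc}|\big)+8\kappa\|(I-\Pi)e_c\|_\infty.$$

Its sum over $c$ is at most $r+96\kappa r^4+8\kappa r^2\le105\kappa R^4$. Choose $c$ for which it is at most $\tau$, and set

$$u:=u_0+\kappa\Pi e_c,\qquad z:=e_c-YM(u)^\top e_c.$$

Then $\|u-\kappa e_c\|_\infty\le7/8+\tau/8\le1$ and $\|z-e_c\|_\infty\le\sum_j|M_j(u)_c|\le\tau$. Since $u-u_0\in\mathcal V$, we have $Y^\top M(u)=I$. Thus the columns of $M(u)$ are independent, and $M(u)^\top z=0$. ∎

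**Proof of Theorem 3.3.** Let $m:=\lfloor d/d_{\rm rob}\rfloor$. Let the columns of $\Omega\in\{0,1\}^{d\times m}$ be the indicators of $m$ disjoint sets of size $d_{\rm rob}$. Define

$$\mu(u):=\tfrac{3\beta}4\mathbf 1+\tfrac\beta4\Omega u,\qquad M_j(u):=\Omega^\top W_j(\mu(u)),\qquad\kappa:=4\alpha/\beta.$$

The hypothesis gives $\tau\le(\epsilon-\beta)/\alpha<1$. Take $c,u,z$ from Lemma A.2, and put $\mu:=\mu(u)$ and $z^*:=\alpha\Omega z$. Then $\mu-\alpha\Omega e_c\in[\beta/2,\beta]^d$, so $\mu$ has the stated form. Moreover,

$$\|z^*-\mu\|_\infty\le\alpha\tau+\beta\le\epsilon,\qquad z^{*\top}W_j(\mu)=\alpha z^\top M_j(u)=0\quad\text{for all }j.$$

The adversary moves the query $y\mu$ to $yz^*$. By Lemma A.1, the output is then $f(0)$ for both labels. Since $y$ is uniform and independent of the context, $\mathsf{Mar}\le0$ and $\mathsf{Err}\ge1/2$. ∎

## B Proof of Theorem 3.4 (Pretraining)

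**Overview.** The loss is the average of the losses of the heads. If $c$ lies outside the block of a head, every feature in that block has mean $\lambda/2$. The head then has loss $\epsilon-\lambda/2$ for all parameters. If $c$ lies inside the block, the restricted task is a training task in lower dimension. It therefore suffices to treat $H=1$ and $d\ge2$.

Since $w$ is a probability vector independent of the query, the loss equals

$$\epsilon-\frac\lambda2-\Big(1-\frac\lambda2\Big)J,\qquad J:=\frac1d\sum_{c=1}^d\mathbb E_{\text{task }c}[w_c].$$

We must maximize $J$. With $v_n:=(y_nx_n,1)$, the $k$-th logit is $\frac\theta N\sum_n(b^\top v_n)(a_k^\top v_n)$.

We couple the tasks as follows. Draw $\Xi\in[0,\lambda]^{N\times d}$ with i.i.d. uniform entries. Task $c$ is obtained by replacing column $c$ with ones. Let $U_c$ be the mean of column $c$ before replacement. Let $\omega_c$ be the weight $w_c$ in task $c$, which is a function of the other columns $\Xi_{-c}$. Finally, define

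$$\varphi(\omega,U):=\frac{\omega e^{\theta U}}{\omega e^{\theta U}+(1-\omega)e^\theta}.$$

This map multiplies the odds of $\omega$ by $e^{-\theta(1-U)}$. For $U<1$, it is convex in $\omega\in[0,1]$.

> **Lemma B.1.** For all $b,a_1,\dots,a_d\in\mathcal K$, we have $\sum_c\varphi(\omega_c,U_c)\le1$. If equality holds almost surely, then $b=e_{d+1}$ and $a_k=e_k$ for all $k$.

*Proof.* Fix one row of $\Xi$ and append a 1 to obtain $v\in\mathbb R^{d+1}$. For $i\in[d]$, set

$$\bar v_i:=1-v_i\ge\tfrac12,\qquad g:=b^\top v,\qquad p_i:=a_i^\top v,\qquad r_i:=b_i\bar v_i.$$

Fix $k\ne c$, and write $a:=A_{cc}$. In task $c$, the row becomes $v':=v+\bar v_ce_c$. The constraints give

$$p_c\le\frac a2+(1-a),\qquad g+r_c\le1-r_k,\qquad r_c\le(1-r_k)\bar v_c.$$

The second inequality holds because $v+\bar v_ce_c+\bar v_ke_k\le\mathbf 1$. The third holds because $b_c\le1-b_k\le1-r_k$. Using also $(b^\top v')(a_k^\top v')\ge gp_k$, we obtain

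$$\begin{aligned}(b^\top v')(a_c-a_k)^\top v'-g(p_c-p_k)&\le r_cp_c+a(g+r_c)\bar v_c\\&\le\tfrac12r_c+(1-r_k)\bar v_c\\&\le\bar v_c+\tfrac12(r_c-r_k).\end{aligned}\tag{A4}$$

Let $t_k$ be $\theta$ times the average of $gp_k+r_k/2$ over the rows, and let $\nu:=\operatorname{softmax}(t)$. Note that $t$ does not depend on $c$. Averaging (A4) shows that, in task $c$, logit $c$ minus logit $k$ is at most $t_c-t_k+\theta(1-U_c)$. Therefore

$$\frac{1-\omega_c}{\omega_c}\ge e^{-\theta(1-U_c)}\frac{1-\nu_c}{\nu_c},$$

which says that $\varphi(\omega_c,U_c)\le\nu_c$. Summing over $c$ proves the inequality.

If equality holds almost surely, then every step of (A4) is almost surely an equality, for every row and all $k\ne c$. Since $\bar v_c>1/2$ almost surely, the last step forces $r_k=0$. Hence $b_k=0$ for all $k\in[d]$. The middle step now reads $A_{cc}b_{d+1}\bar v_c=\bar v_c$. Thus $b_{d+1}=A_{cc}=1$, and the constraint gives $a_c=e_c$. ∎

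**Proof of (a).** Put $X_k:=e^{\theta U_k}$, $T:=\sum_kX_k$ and $T_c:=T-X_c$. At the claimed minimizer, the weights are $\omega_c^*=e^\theta/(e^\theta+T_c)$. Direct calculation gives

$$\varphi(\omega_c^*,U_c)=\frac{X_c}T,\qquad D_c:=\partial_\omega\varphi(\omega_c^*,U_c)=\frac{X_c(e^\theta+T_c)^2}{e^\theta T^2}.$$

Define the multiplier

$$\Lambda:=e^\theta T^2\int_0^\infty\frac{t\,e^{-t(e^\theta+T)}}{\chi(t)}\,dt,\qquad\chi(t):=\mathbb E\big[X_1e^{-tX_1}\big].$$

Since $1\le X_1\le e^\theta$, we have $\chi(t)\ge e^{-te^\theta}$. Thus $\Lambda$ is positive and bounded. The $X_k$ are i.i.d., so integrating out column $c$ cancels $\chi(t)$:

$$\mathbb E[\Lambda D_c\mid\Xi_{-c}]=(e^\theta+T_c)^2\int_0^\infty t\,e^{-t(e^\theta+T_c)}\,dt=1.\tag{A5}$$

Now take any feasible parameters, and let $J^*$ be the value at the claimed minimizer. Both $\omega_c$ and $\omega_c^*$ are functions of $\Xi_{-c}$. Lemma B.1, convexity and (A5) give

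$$0\ge\mathbb E\Big[\Lambda\sum_c\big(\varphi(\omega_c,U_c)-\varphi(\omega_c^*,U_c)\big)\Big]\ge\sum_c\mathbb E\big[\Lambda D_c(\omega_c-\omega_c^*)\big]=d\,(J-J^*).$$

Hence $J\le J^*$. If $J=J^*$, the first inequality is an equality. Since $\Lambda>0$, the equality case of Lemma B.1 identifies the parameters. ∎

**Proof of (b).** We use the following fact about projections. Let $u$ be a probability vector, and let $\gamma$ have nonnegative sum. The projection of $u+\gamma$ onto $\mathcal K$ is a probability vector of the form $(u+\gamma-\tau\mathbf 1)_+$ with $\tau\ge0$.

Suppose also that $\gamma_i\ge\gamma_j+\kappa$ for all $j\ne i$, where $\kappa>0$. Then coordinate $i$ of the projection is at least $\min\{1,u_i+\kappa/2\}$. This is immediate if $\gamma_i-\tau\ge\kappa/2$. Otherwise, every other coordinate is at most $(u_j-\kappa/2)_+$, and the claim follows by summing.

The objective, the constraints and the initialization are invariant under permutations of the features, so the iterates are too. Thus the top block of $A$ has a common diagonal entry $p$ and a common off-diagonal entry $q$, and the last row of $A$ is constant. We show inductively that $b$ and all $a_k$ remain probability vectors and that $p\ge q$.

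Adding one vector to all columns of $A$ does not change $J$, so each row of $\nabla_AJ$ sums to zero. By symmetry, its diagonal entries equal some $\gamma_0$, its off-diagonal entries equal $-\gamma_0/(d-1)$, and its last row is zero. Differentiating the softmax gives

$$d\gamma_0=\frac\theta N\,\mathbb E\sum_n(b^\top v_n)\,\iota_n,\qquad\frac{\partial J}{\partial b_j}=\frac{\theta(p-q)}N\,\mathbb E\sum_nv_{n,j}\,\iota_n,$$

where $\iota_n:=w_c\sum_{k\ne c}w_k(1-v_{n,k})>0$ and the expectation includes $c$.

The columns of $\nabla_AJ$ sum to zero and $\nabla_bJ\ge0$, so the iterates remain probability vectors. On the compact set of symmetric parameters made of probability vectors, $\gamma_0$ is continuous and positive. It is therefore bounded below by a positive constant. By the fact above, $p$ increases by a fixed amount per step until it equals 1, while $q$ never increases. This completes the induction and shows that $A$ reaches its claimed value in finitely many steps and stays there.

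From then on, for every $j\le d$,

$$\frac{\partial J}{\partial b_{d+1}}-\frac{\partial J}{\partial b_j}=\frac\theta N\,\mathbb E\sum_n(1-v_{n,j})\,\iota_n>0.$$

This difference is also bounded below by compactness. Hence $b$ reaches $e_{d+1}$ in finitely many further steps. ∎

## C Proof of Theorem 3.5 (Robustness)

Since $w$ is a probability vector, the robust margin of a query is $w^\top(yx)-\epsilon$. Let $L:=\sum_{i\notin S}w_i$ be the weight outside the robust features. We first show that $\mathbb EL\le\delta$.

Condition on the partition, and consider a block $B$ that contains some $j\in S$. Suppose that

$$\hat\mu_j\ge\alpha-\eta(\alpha-\beta)\qquad\text{and}\qquad\hat\mu_i-\mu_i\le(1-2\eta)(\alpha-\beta)\ \text{ for all }i\in B\setminus S.$$

Then $\hat\mu_i\le\alpha-2\eta(\alpha-\beta)$ for these $i$. The head therefore puts weight at most $|B|e^{-\eta\theta(\alpha-\beta)}$ outside $S$.

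By Chebyshev's inequality, the first condition fails with probability at most $s^2/(N\eta^2(\alpha-\beta)^2)$. We bound the failure of the second by a union bound. If either condition fails, or if $B$ misses $S$, we bound the weight by 1.

For $H=1$, the block always meets $S$. Otherwise, each block is a uniform random set of size at least $d/(2H)$. It misses $S$ with probability at most $(1-d_{\rm rob}/d)^{d/(2H)}\le\pi_H$. Averaging over the $H$ blocks gives $\mathbb EL\le\delta$.

**(a)** All means are nonnegative, so $w^\top\mu\ge(1-L)\alpha$. The query is independent of $w$, and the claim follows by taking expectations.

**(b)** By Markov's inequality, $L\le\ell$ with probability at least $1-\delta/\ell$. Given such a $w$, the robust margin has mean at least $\Gamma$. Its standard deviation is at most $\sum_iw_is=s$. Each block carries total weight $1/H$, so $\|w\|_2^2\le1/H$. Thus the variance is at most $s^2/H$ when $\operatorname{Cov}(yx)\preceq s^2I$. Cantelli's inequality, or the exact normal tail in the Gaussian case, gives the claim.

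**(c)** Let $i^*$ maximize $\mu_i$. The entropy of $w$ is at most $\log d$, so

$$w^\top\hat\mu=\frac1\theta\log\sum_ie^{\theta\hat\mu_i}+\frac1\theta\sum_iw_i\log w_i\ge\hat\mu_{i^*}-\frac{\log d}\theta.$$

Also $w^\top\mu\ge w^\top\hat\mu-\max_i(\hat\mu_i-\mu_i)$. Taking expectations proves the claim. ∎

Bound (5) follows from $\mathbb E(\hat\mu_i-\mu_i)^4\le3m_i/N^2$ and Markov's inequality. Bound (6) is the Chernoff bound.

## D Proof of Theorem 3.6 and Corollary 3.7 (Demonstration Complexity)

**Proof of Theorem 3.6.** Take $m$ and $\Omega$ as in the proof of Theorem 3.3. For $c\in[m]$, define a task in $\mathcal G$ by

$$yx=\beta\mathbf 1+\Omega\big((\alpha-\beta)e_c+\sigma\zeta\big),$$

where $\zeta\sim\mathcal N(0,I_m)$ is independent of $y$. Draw $c$ uniformly, and let the adversary use $\Delta=-y\beta\mathbf 1$.

The prompt is then a function of the context labels, which are uninformative, and of $N+1$ Gaussian vectors in $\mathbb R^m$. Given $c$ and $y$, these vectors are independent with identity covariance. The first $N$ have mean $(\alpha-\beta)e_c/\sigma$, and the last has $y$ times this mean. Let $\mathbb P_y$ be their law given $y$, averaged over $c$. Let $\mathbb P_0$ be their law when all means are zero.

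With $a:=(\alpha-\beta)\sqrt{N+1}/\sigma$, the likelihood ratio is

$$\mathcal L:=\frac{d\mathbb P_y}{d\mathbb P_0}=\frac1m\sum_{c=1}^me^{aZ_c-a^2/2},$$

where the $Z_c$ are i.i.d. standard normal under $\mathbb P_0$. Let $\tilde{\mathcal L}$ keep only the terms with $Z_c\le a+t$. Then

$$1-\mathbb E_0\tilde{\mathcal L}=\Phi(-t)\le e^{-t^2/2},\qquad\operatorname{Var}_0\tilde{\mathcal L}\le\frac{e^{a^2/2+at}}m\le e^{-t^2/2}.$$

The variance bound holds because each truncated term is at most $e^{a^2/2+at}$ and has mean at most 1, and because $\log m\ge(a+t)^2/2$. Hence

$$\operatorname{TV}(\mathbb P_y,\mathbb P_0)=\mathbb E_0(1-\mathcal L)_+\le\mathbb E_0(1-\tilde{\mathcal L})_+\le e^{-t^2/2}+e^{-t^2/4}\le2e^{-t^2/4}.$$

The error of any learner, averaged over $c$, is at least

$$\tfrac12\big(1-\operatorname{TV}(\mathbb P_{+1},\mathbb P_{-1})\big)\ge\tfrac12-2e^{-t^2/4}.$$

The same bound therefore holds for some $c$. ∎

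**Proof of Corollary 3.7.** Part (b) follows from Theorem 3.6 with $t\to\infty$.

For (a), choose $\eta$ so that $\varrho<(1-2\eta)^2\varrho^*$. The stated $H$ satisfies $\pi_H\le e^{-N/2}$ and $d/H\le2Nd/d_{\rm rob}$. By (4) and (6), $\delta\to0$ uniformly over $\mathcal G$. Theorem 3.5(b) with $\ell=\sqrt\delta$ gives $\mathsf{Err}\le\Phi(-(\alpha-\epsilon)/\sigma)+o(1)$.

For the converse, let $x_i=y\xi$ for all $i\in S$ and $x_i=y\beta$ for all $i\notin S$, where $\xi\sim\mathcal N(\alpha,\sigma^2)$ is independent of $y$. The adversary subtracts $y\epsilon$ on $S$ and erases the other coordinates. What remains is one observation from $\mathcal N(y(\alpha-\epsilon),\sigma^2)$, whose Bayes error is $\Phi(-(\alpha-\epsilon)/\sigma)$. ∎

**Near-optimality of Theorem 3.5(b).** Use the same construction with a two-point variable $\xi$. Let $\xi=\epsilon$ with probability $q:=s^2/(s^2+(\alpha-\epsilon)^2)$, and $\xi=\alpha+s^2/(\alpha-\epsilon)$ otherwise. Then $\xi$ has mean $\alpha$ and variance $s^2$. With probability $q$, independently of the label, the adversary can erase the whole query. Every classifier therefore has robust error at least $q/2$. ∎
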